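# Near-Optimal Balanced Clustering under the Kullback–Leibler Divergence for a Fixed Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banerjee and Ghosh divide $N$ points into $k$ clusters of at least $m$ points each by sampling, clustering the sample, and populating the clusters. Their framework admits every Bregman divergence, but it gives no bound on the cost of its output. Later approximation schemes require the divergence to be within constant factors of a quadratic form, which excludes the Kullback–Leibler (KL) divergence on sparse data. We give a randomized $(1+\varepsilon)$-approximation for balanced KL clustering of arbitrary nonnegative data in any dimension $d$. For fixed $k$ and $\varepsilon$, its expected running time is $O(Nd\log\log N)$ when $m$ is a constant fraction of $N$, and $Nd\,(\log N)^{O(1)}$ for every $m$. The hidden factor is $\exp((k/\varepsilon)^{O(1/\varepsilon)})$. Under the randomized exponential time hypothesis, doubly exponential dependence on $1/\varepsilon$ is necessary already for $k=3$. We also show that KL is the boundary case among the $\beta$-divergences with $0\le\beta\le2$. For $\beta>1$ and fixed $k$ there is a linear-time approximation scheme, whereas for $\beta<1$ and $k=3$ there is no polynomial-time scheme unless P = NP.

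## 1 Introduction

Many uses of clustering, such as building a topic hierarchy, call for groups that are not too small. Banerjee and Ghosh [5] proposed a scalable method for this task. They prove that a small uniform sample contains many points of every optimal cluster, and they extend a clustering of the sample to a balanced clustering of all the data. The complexity is $O(kN\log N)$ if distance evaluations and iteration counts are treated as constants. The guarantee concerns the sizes of the clusters, and leaves open how far their cost is from the optimum.

For squared Euclidean distance this question is well understood. Inaba, Katoh and Imai [16] observed that the mean of $O(1/\varepsilon)$ random points of a cluster is a nearly optimal representative. Ding and Xu [12] and Bhattacharya, Jaiswal and Kumar [7] built on this to obtain $(1+\varepsilon)$-approximations under size constraints for fixed $k$. For Euclidean and metric objectives there are also small coresets for constrained clustering [15], guarantees for uniform sampling [14], and analyses of balanced relocation methods [8, 18].

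The framework of [5], however, is stated for all Bregman divergences [6]. For documents and other count data, the standard one is the KL divergence. The approximation scheme of Ackermann, Blömer and Sohler [1] covers KL only if all coordinates lie in an interval $[a,b]$ with $a>0$, and its running time is exponential in $b/a$. It therefore does not apply when some word is missing from some document.

For unrestricted probability vectors, the best ratio we know of is the $O(\log N)$ of Chaudhuri and McGregor [9]. Their algorithm is polynomial for every $k$ but does not handle balancing. The problem is APX-hard when $k$ is part of the input [10]. For fixed $k$ and arbitrary dimension we know of no approximation scheme, with or without balancing.

The obstacle is that a sample mean is a poor representative under KL. If one point of a cluster uses a word that the sample missed, its divergence from the sample mean is infinite. Adding a constant to every coordinate does not help enough, since the loss then depends on the dimension.

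This paper gives an approximation scheme for balanced KL clustering with fixed $k$, with no assumption on the data beyond nonnegativity. For a fixed balancing fraction, its dependence on $N$ is smaller than that of [5]. With $m=1$ it covers unconstrained KL clustering as well. The scheme has two main ingredients:

- A sampling lemma. The mean of $s$ samples is close to the cluster mean in squared Hellinger distance, with an error of $O(1/\log s)$ times the average KL cost of the cluster.
- A smoothing rule. From a rough clustering of the whole data set we build a vector of small mass that covers what the sample missed, up to a factor independent of $N$ and $d$.

The logarithmic rate makes the running time doubly exponential in $1/\varepsilon$. We show that, under a standard hypothesis, this is true of every scheme.

Section 2 states the problem and the results. Sections 3, 4 and 5 treat the three steps of the method. Section 6 bounds its complexity and proves the lower bounds, and section 7 concludes.

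## 2 Overview

For $0\le\beta\le2$, the $\beta$-divergence of two positive scalars is

$$D(x,y)=\int_y^x (x-t)\,t^{\beta-2}\,dt .$$

For $\beta>0$ it is extended to zero arguments by taking limits, with $D(0,0)=0$. For vectors we sum over the coordinates. The case $\beta=2$ is half the squared Euclidean distance, and $\beta=0$ is the Itakura–Saito divergence. The case $\beta=1$ is

$$D(x,y)=\sum_j \Big(x_j\ln\frac{x_j}{y_j}-x_j+y_j\Big),$$

which is the usual KL divergence on probability vectors.

Let $\mathcal X$ be a list of $N\ge4$ points in $\mathbb R_{\ge0}^d$, let $k\ge2$, and let $m$ be an integer with $1\le m\le N/k$. A partition $\{S_h\}_{h=1}^k$ is *balanced* if $|S_h|\ge m$ for all $h$. We seek a balanced partition and representatives $c_h$ that minimize

$$\sum_{h=1}^k\sum_{x\in S_h}D(x,c_h). \tag{1}$$

If $S$ has mean $\mu$, then by [6]

$$\sum_{x\in S}D(x,c)=\sum_{x\in S}D(x,\mu)+|S|\,D(\mu,c). \tag{2}$$

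The best representatives are thus the means, and the *cost* of a partition is the value of (1) at its means.

Fix an optimal balanced partition $\{S_h^*\}$, with sizes $n_h$, means $\mu_h$ and cost $\Phi$. As in [5], let $l\ge k$ be a given number with $n_h\ge N/l$ for all $h$. One can always take $l=N/m$. Arithmetic operations, powers and logarithms take unit time, and $\log$ is to base 2.

**Theorem 1** *Fix $\beta\in[1,2]$. There is a randomized algorithm that, given $\mathcal X,k,m,l$ and $\varepsilon\in(0,1]$, returns a balanced partition whose cost is at most $(1+\varepsilon)\Phi$ with probability at least $1/2$. Its expected running time is at most*

*(i) $\exp\big((k/\varepsilon)^{O(1/\varepsilon)}\big)\,(\log l)^k\,Nd\log\log N$ if $\beta=1$;*

*(ii) $\exp\big(k\log k\,(2/\varepsilon)^{O(1)}\big)\,Nd$ if $\beta>1$, where the constants depend on $\beta$.*

Repetition raises the success probability. Part (i) is the main result. At $\beta=2$, part (ii) gives nothing beyond [7].

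The exponential time hypothesis (ETH) states that 3-SAT on $n$ variables cannot be solved in time $2^{o(n)}$. For randomized algorithms we use its randomized version.

**Theorem 2** *Let $k=3$ and $m=N/3$, and let $d$ be part of the input.*

*(i) If $\beta=1$ and ETH holds, there is no $(1+\varepsilon)$-approximation scheme with running time $2^{2^{o(1/\varepsilon)}}(Nd)^{O(1)}$, even for probability vectors.*

*(ii) For each $\beta\in[0,1)$ there is an $\varepsilon>0$ such that $(1+\varepsilon)$-approximation is NP-hard.*

The algorithm keeps the three steps of [5].

**Step 1** *Sampling.* We draw a pool of points whose size is independent of $N$ and $d$. Some $k$-tuple of averages from the pool is close to the optimal means in an auxiliary distance.

**Step 2** *Clustering of the sampled set.* We list all such tuples. For KL we smooth each average, which turns closeness in the auxiliary distance into closeness in $D$.

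**Step 3** *Populating and refining.* For each tuple we compute an optimal balanced assignment and replace the representatives by means. The cheapest partition is returned.

Sections 3 to 5 assume $1\le\beta\le2$.

## 3 Sampling

The auxiliary distance is

$$G(x,y)=\sum_j\big(x_j^{\beta/2}-y_j^{\beta/2}\big)^2 .$$

For $\beta=1$ this is the squared Hellinger distance, which was also used in [9]. After a change of coordinates $G$ is a squared Euclidean distance. Hence $G(x_0,x_t)\le t\sum_{i=1}^t G(x_{i-1},x_i)$, which we use for $t=2,3$ without comment. Inequalities between vectors are coordinatewise.

We first compare $G$ with $D$. For KL, comparisons of this kind are standard; see [20].

**Lemma 1** *Let $x,y\ge0$ be vectors.*

*(a) $G(x,y)\le2D(x,y)$.*

*(b) If $\beta>1$, then $D(x,y)\le\frac4{\beta-1}G(x,y)$. If $\beta=1$ and $x\le Ky$ with $K\ge1$, then $D(x,y)\le4(1+\ln K)\,G(x,y)$.*

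*(c) If $\xi,\zeta\ge0$ are finitely supported random vectors, then $G(\mathbf E\xi,\mathbf E\zeta)\le8\,\mathbf E\,G(\xi,\zeta)$.*

**Proof:** It suffices to treat scalars. Put $\Delta(x,y)=(x-y)^2/\max(x,y)^{2-\beta}$, with $\Delta(0,0)=0$. The functions $D$, $G$ and $\Delta$ are homogeneous of degree $\beta$, so we may take the larger argument to be 1 and the smaller to be $r$. From $r\le r^{\beta/2}\le(1+r)/2$ we get $\Delta/4\le G\le\Delta$. From $t^{\beta-2}\ge1$ on $(r,1]$ we get $D\ge(1-r)^2/2$. Thus

$$\Delta/4\le G\le\Delta\le2D, \tag{3}$$

which gives (a).

For (b), we have $D(r,1)\le\int_r^1(1-r/t)\,dt\le(1-r)^2$ and

$$D(1,r)\le(1-r)\int_r^1t^{\beta-2}\,dt .$$

If $\beta>1$, the last integral equals $(1-r^{\beta-1})/(\beta-1)$, which is at most $(1-r)/(\beta-1)$. If $\beta=1$, it equals $\ln(1/r)$. This is at most $(1-r)(1+\ln(1/r))$, because $r\ln(1/r)\le1-r$, and here $1/r\le K$. Now (b) follows from (3).

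For (c), the Cauchy–Schwarz inequality and the concavity of $t^{2-\beta}$ give

$$(\mathbf E\xi-\mathbf E\zeta)^2\le\mathbf E\Delta(\xi,\zeta)\cdot\mathbf E\max(\xi,\zeta)^{2-\beta}\le\mathbf E\Delta(\xi,\zeta)\cdot(\mathbf E\xi+\mathbf E\zeta)^{2-\beta}.$$

Hence $\Delta(\mathbf E\xi,\mathbf E\zeta)\le2\,\mathbf E\Delta(\xi,\zeta)$, and (3) applies again. ∎

The next lemma says how many samples per cluster are needed. It takes the place of the lemma of [16]. The truncation in its proof is in the spirit of soft-covering arguments in information theory [13].

**Lemma 2** *Let $S\subseteq\mathcal X$ have mean $\mu$, and let $\bar\mu$ be the mean of $s\ge55$ independent uniform draws from $S$. Then*

$$|S|\;\mathbf E\,G(\bar\mu,\mu)\le\tau(s)\sum_{x\in S}D(x,\mu),$$

*where $\tau(s)=40/\ln s$ if $\beta=1$, and $\tau(s)=72\,s^{-(\beta-1)/2}$ if $\beta>1$.*

**Proof:** Consider one coordinate. If its mean is zero, it contributes nothing to either side. Otherwise scale it to have mean 1. Let $\xi$ be its value at a uniform point of $S$, and put $I=\mathbf E\,D(\xi,1)$. Write $\xi-1=u+v$, where

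$$u=(\xi-1)\mathbf 1[\xi\le\sqrt s],\qquad v=(\xi-1)\mathbf 1[\xi>\sqrt s].$$

Let $\bar u,\bar v$ be the corresponding sample means, so that $\bar\mu-1=(\bar u-\mathbf Eu)+(\bar v-\mathbf Ev)$.

Put $\psi(t)=\min(t^2,|t|^\beta)$. Since $\max(\bar\mu,1)\ge\max(1,|\bar\mu-1|)$, (3) gives $G(\bar\mu,1)\le\psi(\bar\mu-1)$. The function $\psi$ increases with $|t|$ and satisfies $\psi(2t)\le4\psi(t)$. Therefore

$$G(\bar\mu,1)\le4(\bar u-\mathbf Eu)^2+4|\bar v-\mathbf Ev|^\beta. \tag{4}$$

We have $u^2\le\sqrt s\,\Delta(\xi,1)\le2\sqrt s\,D(\xi,1)$. So the first term of (4) has expectation at most $4\,\mathbf Eu^2/s\le8I/\sqrt s$.

Let $\beta=1$. For $\xi>\sqrt s$, using $\ln s\ge4$,

$$D(\xi,1)\ge(\xi-1)(\ln\xi-1)\ge\tfrac14\,v\ln s .$$

So the second term of (4) has expectation at most $8\,\mathbf Ev\le32I/\ln s$. The claim follows because $\sqrt s\ge\ln s$.

Let $\beta>1$. For independent centered variables $Z_i$, the von Bahr–Esseen inequality [4] states that $\mathbf E|\sum Z_i|^\beta\le2\sum\mathbf E|Z_i|^\beta$. Since $v\ge0$, we have $\mathbf E|v-\mathbf Ev|^\beta\le2\,\mathbf Ev^\beta$. Also $\xi\le2v$ whenever $v>0$, so $v^\beta\le2\Delta(\xi,1)\le4D(\xi,1)$. The second term of (4) therefore has expectation at most $64s^{1-\beta}I$, and the claim follows. ∎

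The logarithmic rate cannot be improved. If $S$ consists of $2s$ distinct unit coordinate vectors, its average KL cost is $\ln(2s)$. Every sample misses at least half of the coordinates, so $G(\bar\mu,\mu)\ge1/2$.

We now build the pool. For an accuracy parameter $\eta\in(0,1]$, let $s\ge55$ be the least integer with $\tau(s)\le\eta/32$, and put

$$\alpha=64(\ln k+2),\qquad\gamma=\frac{\eta}{32k\alpha},\qquad T=\Big\lceil\frac{8(s+\ln 8k)}{\gamma}\Big\rceil .$$

**Algorithm 1** `sample`

1. Run $k$-means++ seeding on $\mathcal X$ with the squared distance $G$. This gives a set $A$ of at most $k$ data points.
2. Let $a(x)$ be a point of $A$ nearest to $x$, and put $W=\sum_{x\in\mathcal X}G(x,a(x))$.
3. If $W>0$, draw $kT$ points independently, choosing $x$ with probability $G(x,a(x))/W$.
4. The pool $R$ consists of $A$ and the points drawn.

A *pool tuple* is a $k$-tuple of vectors, each of which is the average of $s$ members of $R$, with repetition allowed. Weighted draws reach small clusters through a device from [17, 7], which the next proof follows.

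**Lemma 3** *With probability at least $1/2$, we have $W\le\alpha\Phi$ and some pool tuple $(\hat\mu_h)$ satisfies*

$$\sum_h n_h\,G(\hat\mu_h,\mu_h)\le\eta\Phi. \tag{5}$$

**Proof:** Arthur and Vassilvitskii [3] show that $\mathbf EW$ is at most $8(\ln k+2)$ times the optimal unconstrained $k$-means cost under $G$. That cost is at most $2\Phi$ by Lemma 1(a). So $W\le\alpha\Phi$ fails with probability at most $1/4$.

Condition on $A$. Call $x\in S_h^*$ *far* if $G(x,a(x))>\gamma W/n_h$. Define the *proxy* $\tilde x$ to be $x$ if $x$ is far, and $a(x)$ otherwise. In both cases $G(x,\tilde x)\le\gamma W/n_h$.

For each $h$, let $y_{h,1},y_{h,2},\dots$ be independent uniform points of $S_h^*$. If $W=0$, all their proxies lie in $A$. Otherwise, reserve $T$ of the draws for cluster $h$. A draw selects each far point of $S_h^*$ with probability at least $\gamma/n_h$, so it can be generated as follows. Mark the draw with probability $\gamma$. A marked draw takes the next unused $y_{h,i}$ and outputs it if it is far. In all other cases the output comes from the remaining probability mass, normalized.

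The proxy of every $y_{h,i}$ taken by a marked draw lies in $R$. By the Chernoff bound, fewer than $s$ of the $T$ draws are marked with probability at most $e^{-\gamma T/8}\le1/(8k)$. So, except with probability $1/8$, the vectors $\hat\mu_h=\frac1s\sum_{i\le s}\tilde y_{h,i}$ form a pool tuple.

Put $\bar\mu_h=\frac1s\sum_{i\le s}y_{h,i}$. By Lemma 2 and Markov's inequality, $\sum_hn_hG(\bar\mu_h,\mu_h)\le8\tau(s)\Phi$ except with probability $1/8$. By Lemma 1(c), $n_hG(\hat\mu_h,\bar\mu_h)\le8\gamma W$. If none of the three failures occurs, the left side of (5) is at most

$$16k\gamma\alpha\Phi+16\tau(s)\Phi\le\eta\Phi .$$

∎

We call the event of Lemma 3 *success*.

## 4 Clustering of the Sampled Set

The second step lists all pool tuples, of which there are at most $|R|^{ks}$. By (2), the optimal partition with representatives $c_h$ has objective value $\Phi+\sum_hn_hD(\mu_h,c_h)$. We call the last sum the *excess* of the tuple $(c_h)$.

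### 4.1 The case $\beta>1$

Here the pool tuples are used as they are. On success, Lemma 1(b) and (5) show that one of them has excess at most $4\eta\Phi/(\beta-1)$.

### 4.2 The Kullback–Leibler divergence

For $\beta=1$ the excess of every pool tuple may be infinite. To apply Lemma 1(b), we need a vector $c_h$ near $\hat\mu_h$ such that $\mu_h\le Kc_h$. Mixing an estimate with a reference distribution is a familiar way to pass from Hellinger to KL loss [20]. The difficulty here is to find a reference for which $K$ does not depend on $N$ or $d$, while the added mass stays small compared with $\Phi$.

Let $g(x,y)$ be the vector with entries $(\sqrt{x_j}-\sqrt{y_j})^2$, so that $\|g(x,y)\|_1=G(x,y)$. For a nonnegative vector $v$, write $[v]=v/\|v\|_1$, with $[0]=0$. Define

$$b=\sum_{x\in\mathcal X}g(x,a(x)),\qquad u(y)=[b]+\sum_{a\in A}[g(a,y)].$$

Then $\|b\|_1=W$ and $\|u(y)\|_1\le k+1$. The first term of $u(y)$ records where the points differ from their rough centers. The other terms record where those centers differ from $y$.

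Given a guess $U$ for the optimal cost and guesses $\tilde n_h$ for the cluster sizes, the *smoothed tuple* is

$$c_h=\hat\mu_h+\lambda_h\,u(\hat\mu_h),\qquad\lambda_h=\frac{\eta U}{4k^2\tilde n_h}. \tag{6}$$

**Lemma 4** *Let $\beta=1$ and $K=96\alpha k^2/\eta$. Suppose that $W\le\alpha\Phi$, that (5) holds, and that $\Phi\le U\le2\Phi$ and $n_h\le\tilde n_h\le2n_h$ for all $h$. Then the smoothed tuple has excess at most $16\eta(1+\ln K)\Phi$.*

**Proof:** For every $x\in\mathcal X$, we have in each coordinate

$$\sqrt x\le\sqrt{\hat\mu_h}+\big|\sqrt{a(x)}-\sqrt{\hat\mu_h}\big|+\big|\sqrt x-\sqrt{a(x)}\big| .$$

Squaring gives

$$x\le3\hat\mu_h+3g(a(x),\hat\mu_h)+3g(x,a(x)). \tag{7}$$

We sum (7) over $x\in S_h^*$. The vectors $g(x,a(x))$ add up to at most $b=W[b]$. The vectors $g(a(x),\hat\mu_h)$ add up to a nonnegative combination of the vectors $[g(a,\hat\mu_h)]$, $a\in A$. By Lemma 1(a) and (5), the coefficients of this combination sum to

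$$\sum_{x\in S_h^*}G(a(x),\hat\mu_h)\le3\Big(W+\sum_{x\in S_h^*}G(x,\mu_h)+n_hG(\mu_h,\hat\mu_h)\Big)\le3(\alpha+2+\eta)\Phi\le4\alpha\Phi .$$

Since $\lambda_h\ge\eta\Phi/(8k^2n_h)$, we conclude that

$$\mu_h\le3\hat\mu_h+\frac{12\alpha\Phi}{n_h}\,u(\hat\mu_h)\le Kc_h. \tag{8}$$

Next, $(\sqrt{y+t}-\sqrt y)^2\le t$ for $y,t\ge0$, and $\lambda_h\le\eta\Phi/(2k^2n_h)$. Hence

$$n_hG(\hat\mu_h,c_h)\le n_h\lambda_h(k+1)\le\eta\Phi/k .$$

Together with (5), this gives $\sum_hn_hG(\mu_h,c_h)\le4\eta\Phi$. The claim now follows from (8) and Lemma 1(b). ∎

If $U>0$, then (7) also shows that the support of each $c_h$ contains the support of every data point. All divergences $D(x,c_h)$ are then finite, whether or not the guesses are correct.

## 5 Populating and Refining the Clusters

### 5.1 Part 1: Populate

Given finite costs $p(x,h)$, the routine `populate` finds a balanced partition that minimizes $\sum_h\sum_{x\in S_h}p(x,h)$. This optimal assignment replaces the stable assignment of [5].

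To compute it, give each of the $k$ clusters a prescribed size of exactly $m$. Add an auxiliary cluster of size $N-km$, in which $x$ costs $\min_hp(x,h)$. Any solution of this problem becomes a balanced partition of the same cost when the auxiliary points are sent to their cheapest clusters. Conversely, a balanced partition gives a solution of no greater cost when its surplus points are moved to the auxiliary cluster.

Tokuyama and Nakano [19] solve the assignment problem with prescribed sizes exactly, in expected time $O(kN+k^{2.5}N^{0.5}\log^{1.5}N)$. Thus `populate` takes expected time $k^{O(1)}N$.

### 5.2 Part 2: Refine

A single refinement suffices: we replace each representative by the mean of its cluster. Suppose that `populate` is run with the costs $D(x,c_h)$ for a tuple of excess $Z$. The optimal partition is one of its feasible solutions, and refinement cannot increase (1). So the refined partition has cost at most $\Phi+Z$.

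For KL it remains to find $U$. Run `populate` on every pool tuple with the costs $G(x,\hat\mu_h)$. Let $V$ be the smallest value obtained, and let $P_0$ be the partition that attains it.

**Lemma 5** *Let $\beta=1$. The cost of $P_0$, and hence $\Phi$, is at most $72(1+\ln N)V$. On success, $V\le6\Phi$.*

**Proof:** Let $S$ be a cluster of $P_0$, let $\nu$ be its mean, and let $\hat\mu$ be the vector to which it was assigned. Lemma 1(c) gives $|S|\,G(\nu,\hat\mu)\le8\sum_{x\in S}G(x,\hat\mu)$. Hence $\sum_{x\in S}G(x,\nu)\le18\sum_{x\in S}G(x,\hat\mu)$. Every $x\in S$ satisfies $x\le N\nu$, so Lemma 1(b) proves the first claim.

For the second, use the optimal partition and the tuple in (5):

$$V\le\sum_h\sum_{x\in S_h^*}\big(2G(x,\mu_h)+2G(\mu_h,\hat\mu_h)\big)\le4\Phi+2\eta\Phi\le6\Phi .$$

∎

**Algorithm 2** `balanced-KL`

1. Run `sample`, and compute $V$ and $P_0$. If $V=0$, return $P_0$.
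2. Form the smoothed tuple (6) for every combination of
   - a pool tuple,
   - a value $U=2^jV/6$ with $0\le j\le\lceil\log(432(1+\ln N))\rceil$,
   - sizes $\tilde n_h=2^{j_h}N/l$ with $0\le j_h\le\lceil\log l\rceil$.
3. For each smoothed tuple, run `populate` with the costs $D(x,c_h)$, and refine.
4. Return the cheapest partition found.

## 6 Complexity Results

### 6.1 The proposed method

**Proof of Theorem 1:** Every partition considered is balanced, and success has probability at least $1/2$.

Let $\beta=1$. Choose $\eta$ to be the largest power of $1/2$ with $16\eta(1+\ln K)\le\varepsilon$, where $K=96\alpha k^2/\eta$. Then $1/\eta=O(\varepsilon^{-1}\log(k/\varepsilon))$.

If $V=0$, then $P_0$ has cost zero by Lemma 5. Otherwise, on success, Lemma 5 shows that one of the values of $U$ lies in $[\Phi,2\Phi]$. One choice of sizes satisfies $n_h\le\tilde n_h\le2n_h$ for all $h$, because $N/l\le n_h\le N$. By Lemma 4, some smoothed tuple has excess at most $\varepsilon\Phi$. By section 5.2, the output then costs at most $(1+\varepsilon)\Phi$.

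For the running time, $s=\exp(O(1/\eta))=(k/\varepsilon)^{O(1/\varepsilon)}$, and $|R|\le k(T+1)$ is polynomial in $k$ and $s$. So there are $\exp((k/\varepsilon)^{O(1/\varepsilon)})$ pool tuples. Each is combined with $O(\log\log N)$ values of $U$ and at most $(3\log l)^k$ choices of sizes. Each combination takes expected time $(ks)^{O(1)}Nd$, and the seeding takes time $O(kNd)$. This proves (i).

For $\beta>1$, take $\eta=(\beta-1)\varepsilon/4$. Populate and refine every pool tuple with the costs $D(x,\hat\mu_h)$, and return the cheapest result. The cost bound follows from sections 4.1 and 5.2. Now $s=(2/\varepsilon)^{O(1)}$, so $|R|^{ks}=\exp(k\log k\,(2/\varepsilon)^{O(1)})$. This proves (ii). ∎

### 6.2 Lower bounds

Let $H$ be a loopless multigraph with $e$ edges and three terminal vertices. Let $\kappa$ be the least number of edges cut by a 3-partition that puts the terminals in different parts. We use the following known fact: *for some absolute constant $\delta\in(0,1)$, it is NP-hard to estimate $\kappa$ within an additive error of $\delta e$.*

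Indeed, Dahlhaus et al. [11] replace each edge of a Max-Cut instance by a fixed gadget. The resulting $\kappa$ is a fixed multiple of the number of original edges, minus the maximum cut. Max-Cut is NP-hard to approximate within some constant factor [2].

We may assume that $e$ is large and that no nonterminal vertex is isolated. The number $v$ of nonterminals is then at most $2e$. We first replace the terminals by a balancing constraint.

**Lemma 6** *From $H$ one can construct in polynomial time a multigraph $\Gamma$ with $3n$ vertices, where $n=8e+v$, and with $E\le102e^2$ edges. The least number of edges cut by a partition of $\Gamma$ into three parts of size $n$ is $6e\kappa$.*

**Proof:** Take three copies of $H$, with the terminal names shifted cyclically, and identify terminals of the same name. The resulting graph $H'$ has optimum $3\kappa$. By using shifted copies of one optimal partition of $H$, this optimum is attained with exactly $v$ nonterminals in each part.

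To obtain $\Gamma$, replace each terminal by a clique on $8e$ vertices, and attach each edge at that terminal to its own clique vertex. Then give every edge of $H'$ multiplicity $2e$. This makes $E=3\binom{8e}2+6e^2\le102e^2$. The partition above yields three equal parts that cut $6e\kappa$ edges.

Suppose that three equal parts cut fewer than $6e\kappa\le6e^2$ edges. For each clique, choose a part containing the largest number of its vertices, and call it the *home* of the clique. Let $t$ be the total number of clique vertices outside their homes. Each of these lies on at least $4e$ cut clique edges. So at least $2et$ clique edges are cut, and therefore $t<3e$.

Two cliques with the same home would place more than $13e>n$ vertices in one part. Hence the homes are distinct. Now move every clique vertex to its home. This removes at least $2et$ edges from the cut and adds at most $2et$. The result separates the terminals of $H'$ and cuts fewer than $3\kappa$ of its edges, a contradiction. ∎

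**Proof of Theorem 2:** Create one point for each vertex of $\Gamma$ and one coordinate for each edge, and put $m=n$. For $\beta>0$, a coordinate equals 1 at the two endpoints of its edge and 0 elsewhere. For $\beta=0$, use the values $n+1$ and 1 instead.

Every balanced partition has three clusters of size $n$. Let $f(t)$ be the cost of one coordinate in a cluster that contains $t$ of its endpoints. Then $f(0)=0$, and for $t=1,2$,

$$f(t)=\begin{cases}t\ln(n/t),&\beta=1,\\[2pt] \dfrac{n^{1-\beta}t^\beta-t}{\beta(1-\beta)},&0<\beta<1,\\[8pt] n\ln(1+t)-t\ln(n+1),&\beta=0.\end{cases}$$

An uncut edge costs $f(2)$ and a cut edge costs $2f(1)$. A balanced partition that cuts $z$ edges therefore has cost

$$f(2)\,(E+\rho z),\qquad\rho=\frac{2f(1)-f(2)}{f(2)} .$$

We have $\rho\ge\rho_0$, where $\rho_0\in(0,1]$ is given in the three cases by

$$\frac{\ln2}{\ln(n/2)},\qquad2^{1-\beta}-1,\qquad\frac{\ln(4/3)}{\ln3}.$$

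By Lemma 6, a $(1+\varepsilon)$-approximate partition satisfies

$$0\le z-6e\kappa\le\varepsilon\Big(\frac E\rho+6e\kappa\Big)\le\frac{2\varepsilon E}{\rho_0}.$$

For $\varepsilon=\delta\rho_0/40$, the number $z/(6e)$ thus estimates $\kappa$ within $0.85\,\delta e$. If $\beta<1$, this $\varepsilon$ is a constant, which proves (ii).

If $\beta=1$, then $1/\varepsilon=\Theta(\log N)$. A scheme as in (i) would solve an NP-hard problem in time $2^{N^{o(1)}}$. Since $N$ is polynomial in the size of the underlying 3-SAT formula, this contradicts ETH.

To obtain probability vectors, replace $x$ by $(\theta x,\,1-\theta\|x\|_1)$, where $\theta=1/(NE^3)$. The cost of the old coordinates is multiplied by $\theta$. The new coordinate lies in $[1-\theta E,1]\subseteq[1/2,1]$, so it adds at most $N(\theta E)^2=\theta/E$ to the cost of any partition. Cutting an edge adds $2\theta\ln2$. The error in $z$ therefore grows by at most $2/E$, and the estimate of $\kappa$ stays within $\delta e$. ∎

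## 7 Conclusion

For a fixed number of clusters, sampling, clustering and populating can produce a balanced partition of nearly optimal KL cost in near-linear time, on arbitrary nonnegative data. The sample locates the cluster means in Hellinger distance, and a vector computed from a rough clustering covers what the sample missed. Unless P = NP, no polynomial-time approximation scheme exists for all the Bregman divergences that [5] allows. Among the $\beta$-divergences with $0\le\beta\le2$, the dividing point is exactly KL.

The dependence on $k$ and $\varepsilon$ is far too large for the scheme to replace the method of [5] in practice. For $k=3$ and under ETH, the best possible factor lies between $2^{2^{\Omega(1/\varepsilon)}}$ and $2^{2^{O(\varepsilon^{-1}\log(1/\varepsilon))}}$. We have not closed this logarithmic gap, and our lower bounds do not cover $k=2$. Nor do we know whether KL clustering has a constant-factor approximation in time polynomial in $k$.
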